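\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\map}{\mathcal{L}}
\newcommand{\gl}{\mathcal{G}}
\newcommand{\train}{\mathcal{S}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Iterative surrogate model optimization from function values:\\
Generic convergence without gradients, exploration or trust regions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

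\begin{abstract}
Iterative surrogate model optimization (ISMO) trains a neural network on an observable of a PDE, minimizes the resulting cost, adds the minimizer to the training set and repeats. When the data are function values, this loop can converge to a non-stationary point, even for strongly convex costs. We prove that such failures are exceptional. Consider any architecture and training method that yield uniformly smooth networks with vanishing training error. For almost every smooth penalty term in the cost, the gradient of the \emph{true} cost tends to zero along the new interior points that ISMO selects. No convexity is assumed. For wide networks with the Gaussian kernel, i.e., for kriging, we also prove a polynomial smoothed complexity bound. A single random perturbation of size $\eps$, drawn before the first step, leads to $O(\eps)$-stationary points within $\tilde O(d^2\eps^{-10})$ PDE solves in dimension $d$. On a family of problems that ISMO thus solves with polynomially many samples, every training set fixed a priori needs exponentially many.
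\end{abstract}

\section{Introduction}
Design, control and parameter identification problems for partial differential equations (PDEs) commonly take the form
\begin{equation}\label{eq:opt}
{\rm Find}\quad \bar y={\rm arg}\min_{y\in Y}\gl(y),\qquad \gl(y)=G(\map(y))+R(y).
\end{equation}
Here $Y\subset\R^d$ is the design space and $\map:Y\to\R^m$ is an \emph{observable}, each evaluation of which requires a PDE solve. The function $G$ and the penalty $R$ are known and cheap to evaluate.

Lye, Mishra, Ray and Chandrashekar \cite{LMRC} proposed to solve such problems by \emph{iterative surrogate model optimization} (ISMO). One replaces $\map$ by a neural network, minimizes the surrogate cost, solves the PDE at the minimizer and retrains. The exponential error bound in \cite{LMRC} assumes an essentially convex cost, training data that include the gradient of $\map$, and that successive minimizers stay within shrinking distances of each other. The successful experiments in that paper, on the other hand, use non-convex costs and values of $\map$ alone. It is left open why a network that is never shown a gradient should lead to a point where the gradient vanishes.

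With kriging or radial basis functions as surrogates, this loop has a long history under the name of \emph{pure exploitation}. Jones \cite{Jones} explained that it need not find even a local minimum. The basic obstruction is geometric. If the training points accumulate along a hypersurface, their values say nothing about the normal derivative. Nevertheless, mostly greedy sampling performs well in benchmarks \cite{DeAth,Rehbach}, as do interpolation methods that ignore the geometry of their sample sets \cite{FMN}. For the latter, Scheinberg and Toint \cite{ST} showed that geometry steps cannot be dropped altogether if convergence is required for every problem.

Accordingly, the convergence theorems that we know of in several dimensions add a safeguard to the loop. One can match gradients inside a trust region \cite{ADLT}, repair the geometry of the sample set \cite{CSV,CSS}, or interleave random samples \cite{KSA}. One can also spend evaluations on estimating derivatives \cite{DYM,WKGG,RVF}, or let the network propose candidates for a method that converges by itself \cite{BX}.

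The first and main aim of this paper is to show that, for \emph{almost every} problem, the unmodified loop produces the required geometry on its own. Suppose that the networks are uniformly smooth and that their training errors tend to zero. We prove that for almost every penalty $R$, in the sense of prevalence \cite{HSY},
\[
D\map_k^*(y_k)-D\map(y_k)\to0\qquad\text{and}\qquad\nabla\gl(y_k)\to0
\]
along the new interior iterates $y_k$, where $\map_k^*$ is the $k$-th network (Theorem \ref{thm:conv}). The architecture and the training method are arbitrary. For scalar observables and analytic kernel surrogates, we further show that the loop almost surely does not stall at an old interior point, so that the conclusion holds for the entire sequence (Theorem \ref{thm:kernel}).

Our second aim is to quantify this result in the manner of smoothed analysis \cite{SpT}. For the Gaussian kernel, the number of PDE solves is polynomial in the dimension, the inverse accuracy and the inverse size of the perturbation (Theorem \ref{thm:poly} and Corollary \ref{cor:poly}). Training sets chosen a priori suffer from the curse of dimensionality in the same setting (Proposition \ref{prop:lower}). Greedy learning has been analyzed in this spirit for linear contextual bandits \cite{KMRWW}, where every round brings a fresh perturbation. Here the cost is perturbed only once, and the algorithm may be deterministic from then on.

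Both results rest on one observation. If gradients are not learned, some limit $h$ of the surrogate errors vanishes at all iterates, while $\nabla h$ is large at many of them. Adding $h^2$ to the cost changes \emph{none} of the iterates, and it changes the Gaussian likelihood of the cost by a bounded factor. However, it increases the curvature at each of these iterates. By the Kac--Rice formula, the probability density of the trajectory is then multiplied by a factor that is exponential in their number. As the total probability is one, this number cannot be large.

Section \ref{sec:2} describes the setting, and section \ref{sec:3} turns the above observation into an inequality. Convergence and complexity are treated in sections \ref{sec:4} and \ref{sec:5}, respectively.

\section{Preliminaries}\label{sec:2}
\subsection{The optimization problem and the algorithm}
We fix $Y=[-\varrho,\varrho]^d$ with $\varrho\ge1$, $\map\in C^3(Y;\R^m)$ and $G\in C^3(\R^m)$. We write $|\cdot|$ for the Euclidean norm of vectors, sequences and Jacobians. Hessians are measured in the operator norm, and $y^{(i)}$ is the $i$-th coordinate of $y$.

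\begin{algorithm}\label{alg:ismo}{\bf ISMO with function values.}
\begin{itemize}
\item[{\bf Inputs}] A solver for $\map$, the functions $G$ and $R$, and a finite set $\train_0\subset Y$.
\item[{\bf Goal}] Compute stationary points of \eqref{eq:opt}.
\item[{\bf Step $k\ge1$}] Train a surrogate $\map_k^*$ on the values of $\map$ on $\train_{k-1}$. Choose a closed box $Y_k\subset Y$ with nonempty interior, by default $Y_k=Y$. Set
\[
y_k={\rm arg}\min_{y\in Y_k}\ G(\map_k^*(y))+R(y),\qquad\train_k=\train_{k-1}\cup\{y_k\},
\]
with ties broken lexicographically.
\end{itemize}
\end{algorithm}
Random boxes model the local searches from random starting values in \cite{LMRC}, and batches are obtained by keeping a surrogate for several steps. The rule that produces the surrogates is only subject to the following hypothesis.
\begin{itemize}
\item[(H1)] The map $\map_k^*\in C^3(Y;\R^m)$ and the box $Y_k$ are Borel functions of $y_1,\dots,y_{k-1}$ and of a random seed that is independent of $R$.
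\end{itemize}
Since $\map$ is fixed, this allows any dependence on the training data. We condition on the seed throughout.

We call a step $k$ \emph{regular} if $y_k$ lies in the interior of $Y_k$ and $y_k\notin\train_{k-1}$. The set of regular steps is denoted by $I$. Let $e_k=\map-\map_k^*$. At a regular step, the gradient of the surrogate cost vanishes at $y_k$. Hence, at this point,
\begin{equation}\label{eq:grad}
\nabla\gl=De_k^\top\nabla G(\map_k^*)+D\map^\top\big(\nabla G(\map)-\nabla G(\map_k^*)\big).
\end{equation}

\subsection{Random penalties}
Fix $R_0\in C^3(Y)$ and $\tau>0$, and set
\begin{equation}\label{eq:R}
R=R_0+\tau\gamma_\zeta,\qquad\gamma_\zeta=\sum_{j\ge1}\zeta_j\phi_j,
\end{equation}
with independent standard Gaussians $\zeta_j$. The functions $\phi_j$ will satisfy
\begin{itemize}
\item[(H2)] $\sum_j\|\phi_j\|_{C^3}<\infty$, and the values and gradients of $\gamma_\zeta$ at any finite set of distinct points form a non-degenerate Gaussian vector.
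\end{itemize}
We regard $\zeta$ as an element of the linear space $\Omega=\{\zeta:\sum_j|\zeta_j|\|\phi_j\|_{C^3}<\infty\}$, which has full measure and contains $\ell^2$. For $a\in\ell^2$ we define $\ip\zeta a=\liminf_{M\to\infty}\sum_{j\le M}\zeta_ja_j$.

Two choices will be used. The first, for an arbitrary integer $\ell\ge3$, is
\begin{equation}\label{eq:trig}
\phi_j(y)=(1+|j|)^{-\ell-d-1}\cos\Big(\frac{\pi j\cdot y}{2\varrho}+\frac\pi4\Big),\qquad j\in\mathbb Z^d.
\end{equation}
These functions form an orthogonal basis of the real $4\varrho$-periodic functions, and $\gamma_\zeta\in C^\ell(Y)$ almost surely. The second is
\begin{equation}\label{eq:gauss}
\phi_\alpha(y)=e^{-|y|^2}\,2^{|\alpha|/2}y^\alpha/\sqrt{\alpha!},\qquad\alpha\in\mathbb N_0^d,
\end{equation}
in multi-index notation. It gives the analytic field with covariance $e^{-|y-y'|^2}$. Both choices satisfy (H2), because trigonometric and algebraic polynomials can interpolate arbitrary values and gradients at finitely many points of $Y$.

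\subsection{Two facts on Gaussian fields}
First, let $X$ be a Gaussian process with continuous paths on a compact metric space. If ${\rm Var}(X(x)-X(x'))>0$ for all $x\ne x'$, then $X$ almost surely has a unique minimizer \cite[Lemma 2.6]{KP}.

Second, let $U\subset\R^p$ be open and let $V:U\to\R^p$ be a random field with $C^2$ paths, jointly Gaussian with a sequence $\zeta$. Assume that each $V(x)$ has a density $p_x$. The Kac--Rice formula states that, for every Borel function $\Xi\ge0$,
\begin{equation}\label{eq:KR}
\E\sum_{x\in U:\,V(x)=0}\Xi(x,\zeta)=\int_U\E\big[\Xi(x,\zeta)\,|\det DV(x)|\ \big|\ V(x)=0\big]\,p_x(0)\,dx.
\end{equation}
For bounded continuous $\Xi$ and compact subsets of $U$, this is \cite[Theorems 6.2, 6.4 and Proposition 6.5]{AW}. On such subsets both sides are integrals against finite measures in $(x,\zeta)$. These measures therefore coincide, and the general case follows. Neither fact requires the fields to be centered.

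\section{The geometry of the training sets}\label{sec:3}
Hypotheses (H1) and (H2) are in force for the rest of the paper.

\subsection{The law of the iterates}
A \emph{history} is a tuple $\bx=(x_1,\dots,x_n)$ with $x_k\in Y_k$ for all $k$. Here $Y_k$, $\train_{k-1}$ and
\[
F_k=G(\map_k^*)+R_0
\]
are the objects that the algorithm would produce after visiting $x_1,\dots,x_{k-1}$. We write $\nabla_k$ and $\nabla_k^2$ for the gradient and Hessian at $x_k$, taken along the open face of $Y_k$ that contains $x_k$. The interior counts as a face. If $x_k$ is a vertex or belongs to $\train_{k-1}$, we declare both to be empty, with determinant one.

Let $\mu_\bx$ be the Gaussian law of $\zeta$ conditioned on the linear equations
\begin{equation}\label{eq:constraints}
\nabla_k(F_k+\tau\gamma_\zeta)=0,\qquad1\le k\le n.
\end{equation}
These are linearly independent by (H2). Let $\mathcal C_\bx$ be the set of $\zeta$ such that $x_k$ is the unique minimizer of $F_k+\tau\gamma_\zeta$ on $Y_k$ for every $k\le n$, and set
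\[
\Theta_\bx(\zeta)=\mathbf 1_{\mathcal C_\bx}(\zeta)\prod_{k=1}^n\det\nabla_k^2(F_k+\tau\gamma_\zeta)\ \ge0.
\]
The Kac--Rice formula is a known tool for describing the law of one optimizer, see for instance \cite{TLT}. The next lemma iterates this description.

\begin{lemma}\label{lem:law}
There is a measure $\nu_n$ on histories such that $\by=(y_1,\dots,y_n)$ satisfies, for all Borel $\Psi\ge0$,
\begin{equation}\label{eq:law}
\E\,\Psi(\by,\zeta)=\iint\Psi(\bx,\zeta)\,\Theta_\bx(\zeta)\,\mu_\bx(d\zeta)\,\nu_n(d\bx).
\end{equation}
On the histories all of whose steps are regular, $\nu_n$ has a Lebesgue density.
\end{lemma}
\begin{proof}
The case $n=0$ is trivial. Assume \eqref{eq:law} for $n$ and fix $\bx$. This fixes $F_{n+1}$ and $Y_{n+1}$, so $X=F_{n+1}+\tau\gamma_\zeta$ is a Gaussian field with $C^3$ paths under $\mu_\bx$. Only derivatives have been conditioned on. By (H2), the increments of $X$ have positive variance, and its minimizer on $Y_{n+1}$ is $\mu_\bx$-almost surely unique. Applying \eqref{eq:law} for $n$ gives
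\[
\E\,\Psi(\by,y_{n+1},\zeta)=\iint\sum_{x\in Y_{n+1}}\Xi_\bx(x,\zeta)\,\mu_\bx(d\zeta)\,\nu_n(d\bx),
\]
where $\Xi_\bx(x,\zeta)=\Psi(\bx,x,\zeta)\,\Theta_\bx(\zeta)\,\mathbf 1\{x\text{ is the unique minimizer of }X\text{ on }Y_{n+1}\}$.

Let $U$ be an open face of $Y_{n+1}$ of positive dimension, with the points of $\train_n$ removed, and let $V$ be the gradient of $X$ along $U$. By (H2), $V(x)$ has a density $p_x$ under $\mu_\bx$ for each $x\in U$. Conditioning $\mu_\bx$ on $V(x)=0$ gives $\mu_{(\bx,x)}$. At a minimizer in $U$ we have $V=0$ and $DV\succeq0$. Thus, by \eqref{eq:KR}, the contribution of $U$ to the inner integral is
\[
\int_U\int\Psi(\bx,x,\zeta)\,\Theta_{(\bx,x)}(\zeta)\,\mu_{(\bx,x)}(d\zeta)\,p_x(0)\,dx.
\]
The remaining points $x$ are vertices or elements of $\train_n$. For these, $\mu_{(\bx,x)}=\mu_\bx$ and $\Xi_\bx=\Psi\,\Theta_{(\bx,x)}$. Hence \eqref{eq:law} holds for $n+1$ with $\nu_{n+1}(d\bx,dx)=\nu_n(d\bx)\kappa_\bx(dx)$, where $\kappa_\bx$ is $p_x(0)\,dx$ on each $U$ and the counting measure on the remaining points.
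\end{proof}

\subsection{The main inequality}
We will not need to estimate $\nu_n$, which is badly conditioned when iterates cluster. Instead, we compare different penalties that produce the same history.

\begin{lemma}\label{lem:key}
Let $\mathcal A\subset\ell^2$ and $\beta,\Lambda'>0$. Let $E\subset\Omega$ be a Borel set such that every $\zeta\in E$ satisfies
\begin{equation}\label{eq:E}
\ip\zeta a+\tfrac12|a|^2\le\beta\quad\text{for all }a\in\mathcal A,\qquad\nabla^2(F_k+\tau\gamma_\zeta)\preceq\Lambda'\,{\rm Id}\quad\text{on }Y,
\end{equation}
the latter for all $k$ and all histories. For each $n\ge1$ and $\delta\in(0,1)$, the following holds outside an event of probability at most $\delta$. If $\zeta\in E$, then
\begin{equation}\label{eq:key}
\sum_{k\in I,\ k\le n}\log\Big(1+\frac\tau{\Lambda'}\tr\nabla^2\gamma_a(y_k)\Big)\le\beta+\log\frac1\delta
\end{equation}
for all $a\in\mathcal A$ such that $\gamma_a\ge0$ on $Y$ and $\gamma_a(y_1)=\dots=\gamma_a(y_n)=0$.
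\end{lemma}
\begin{proof}
Set $W(\bx)=\int\Theta_\bx\,d\mu_\bx$ and $W_E(\bx)=\int_E\Theta_\bx\,d\mu_\bx$, and let $\mathcal D$ be the set of histories with $W_E\le\delta W$. By \eqref{eq:law},
\[
\Prob(\by\in\mathcal D,\ \zeta\in E)=\int_{\mathcal D}W_E\,d\nu_n\le\delta\int W\,d\nu_n=\delta.
\]
This is the exceptional event. Now fix $\bx\notin\mathcal D$, and let $a\in\mathcal A$ be such that $\gamma_a\ge0$ vanishes at $x_1,\dots,x_n$. Denote by $\log J$ the left side of \eqref{eq:key} for this history. Each $x_k$ minimizes $\gamma_a$, so
\begin{equation}\label{eq:three}
\mathcal C_\bx+a\subset\mathcal C_\bx,\qquad\nabla_k\gamma_a=0,\qquad\nabla_k^2\gamma_a\succeq0.
\end{equation}
For symmetric matrices $0\prec A\preceq\Lambda'\,{\rm Id}$ and $B\succeq0$, we have
\[
\frac{\det(A+B)}{\det A}=\det({\rm Id}+A^{-1/2}BA^{-1/2})\ge1+\frac{\tr B}{\Lambda'}\ge1.
\]
Applying this to each factor of $\Theta_\bx$ and using \eqref{eq:three} yields
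\begin{equation}\label{eq:gain}
\Theta_\bx(\zeta+a)\ge J\,\Theta_\bx(\zeta)\qquad\text{for all }\zeta\in E.
\end{equation}

Write the equations \eqref{eq:constraints} as $\ip\zeta{b_i}=c_i$ with orthonormal $b_i\in\ell^2$. Then $\mu_\bx$ is the image of the standard Gaussian measure under $\zeta\mapsto\zeta-\sum_i(\ip\zeta{b_i}-c_i)b_i$. By \eqref{eq:three}, $a$ is orthogonal to every $b_i$. This map therefore commutes with translation by $a$ and preserves $\ip\zeta a$, so the Cameron--Martin formula holds for $\mu_\bx$ in the direction $a$. Together with \eqref{eq:E} and \eqref{eq:gain}, it gives
\[
W(\bx)=\int\Theta_\bx(\zeta+a)\,e^{-\ip\zeta a-|a|^2/2}\,\mu_\bx(d\zeta)\ge Je^{-\beta}\,W_E(\bx).
\]
Since $W_E(\bx)>\delta W(\bx)$, we conclude that $J\le e^\beta/\delta$.
\end{proof}

The right side of \eqref{eq:key} does not depend on $n$, and $a$ may be chosen after the trajectory has been observed. As a consequence, the iterates cannot accumulate along any sufficiently smooth hypersurface that contains all of them.

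\begin{theorem}\label{thm:geom}
Let $\gamma_\zeta$ be given by \eqref{eq:trig} and set $r=\ell+2d+2$. Almost surely, if $\sup_k\|\map_k^*\|_{C^2}<\infty$, then every $h\in C^r(Y)$ that vanishes at all iterates satisfies
\[
\sum_{k\in I}|\nabla h(y_k)|^2<\infty.
\]
\end{theorem}
\begin{proof}
Fix $M\in\mathbb N$ and replace $\map_k^*$ by zero whenever its $C^2$ norm exceeds $M$. This preserves (H1) and does not affect the runs with $\sup_k\|\map_k^*\|_{C^2}\le M$.

If $\|h\|_{C^r}\le1$, then $h^2$ has a $4\varrho$-periodic extension whose $C^r$ norm is bounded independently of $h$. Its Fourier coefficients are $O((1+|j|)^{-r})$. Hence $h^2=\gamma_a$ on $Y$ for some $a$ in
\[
\mathcal A=\{a:\ |a_j|\le C_1(1+|j|)^{-d-1}\text{ for all }j\in\mathbb Z^d\},
\]
where $C_1$ depends only on $d,\ell,\varrho$. On the set $E_M=\{\sum_j(1+|j|)^{-d-1}|\zeta_j|\le M\}$, both $\sup_{a\in\mathcal A}\ip\zeta a$ and $\|\gamma_\zeta\|_{C^2}$ are bounded. Thus \eqref{eq:E} holds on $E_M$ for some $\beta$ and $\Lambda'$.

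Let $B_n$ be the exceptional events of Lemma \ref{lem:key}. By Fatou's lemma, $\Prob(\liminf_nB_n)\le\delta$. On $E_M\setminus\liminf_nB_n$, the bound \eqref{eq:key} holds for infinitely many $n$. At a zero of $h$ we have $\tr\nabla^2(h^2)=2|\nabla h|^2$. Therefore
\[
\sum_{k\in I}\log\Big(1+\frac{2\tau}{\Lambda'}|\nabla h(y_k)|^2\Big)\le\beta+\log\frac1\delta
\]
for all $h$ in the unit ball of $C^r$ that vanish at every iterate. This implies the asserted summability. It remains to let $\delta\to0$ and then $M\to\infty$.
\end{proof}

\section{Convergence of ISMO}\label{sec:4}
\subsection{Analysis for deep neural networks}
Let $r=\ell+2d+2$ and $\map\in C^{r+1}(Y;\R^m)$. Adapting the terminology of \cite{LMRC}, we call the networks of a run \emph{well-trained} if
\begin{itemize}
\item[(H3)] $\sup_k\|\map_k^*\|_{C^{r+1}}<\infty$, and $e_k(y_j)\to0$ as $k\to\infty$ for each fixed $j$.
\end{itemize}

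\begin{theorem}\label{thm:conv}
Let $R$ be given by \eqref{eq:R} and \eqref{eq:trig}, with any $R_0$ and $\tau>0$. Almost surely, if (H3) holds and $I$ is infinite, then
\[
|e_k(y_k)|+|De_k(y_k)|\to0\qquad\text{and}\qquad\nabla\gl(y_k)\to0\qquad\text{as }k\to\infty,\ k\in I.
\]
In particular, every accumulation point of $(y_k)_{k\in I}$ is a stationary point of $\gl$. If $\gl$ has only one stationary point, this sequence converges to it.
\end{theorem}
\begin{proof}
Consider a run that satisfies (H3) and the conclusion of Theorem \ref{thm:geom}. By the Arzel\`a--Ascoli theorem, every infinite subset of $I$ contains a subsequence along which $e_k$ converges in $C^r$ to some $h$. By (H3), $h$ vanishes at every iterate. Theorem \ref{thm:geom}, applied to the components of $h$, shows that $Dh(y_k)\to0$ along $I$. Along the subsequence,
\[
|e_k(y_k)|+|De_k(y_k)|\le\|e_k-h\|_\infty+\|De_k-Dh\|_\infty+|Dh(y_k)|\to0.
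\]
This proves the first limit. The second follows from \eqref{eq:grad}.
\end{proof}

A Borel subset of a separable Banach space is \emph{shy} if some Borel probability measure vanishes on all of its translates \cite{HSY}. In finite dimensions, these are the Lebesgue null sets. The iterates are Borel functions of $R$, and $R_0$ is arbitrary. Theorem \ref{thm:conv} therefore says that, for each observable and each training rule, \emph{the penalties $R\in C^\ell(Y)$ for which its assertion fails form a shy set}. For a randomized rule, failure is understood to occur with positive probability over the seed.

\subsubsection{Discussion on the assumptions in Theorem \ref{thm:conv}}
\begin{itemize}
\item The bound in (H3) holds for $\tanh$ networks of fixed depth and arbitrary widths whose weight matrices have bounded absolute row sums. The training error may decay arbitrarily slowly. Neither exact interpolation nor a linearized training regime is needed, but ReLU networks are excluded.

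\item Only regular steps can be covered in this generality. A rule that returns constant surrogates can propose the same point forever, with zero training error. The analysis in \cite{LMRC} likewise assumes that the surrogate gradient vanishes at the iterates. Both kinds of irregular steps are visible to the user.

\item The exceptional set can be nonempty, however fine the initial grid. Take the Gaussian kernel surrogates of section \ref{sec:5}, $G(z)=z$ and $R=|y|^2$. Let $\train_0$ be symmetric under $y^{(1)}\mapsto-y^{(1)}$. Let $p$ be an odd polynomial with $p'(0)\ne0$ that vanishes at the first coordinates of $\train_0$. Let $\map$ be the sum of $p(y^{(1)})e^{-|y|^2/2}$ and a function that is even in $y^{(1)}$, scaled so that $\|\map\|\le1$. By \eqref{eq:point}, the cost and all surrogate costs are strongly convex. By induction, the surrogates are even in $y^{(1)}$ and all iterates lie in $\{y^{(1)}=0\}$. On this hyperplane, $|\partial_1\gl|$ is bounded away from zero in $Y$.
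\end{itemize}

\subsection{Analysis for wide networks}
Let $K$ be a positive definite kernel on a connected open neighborhood of $Y$, with reproducing kernel Hilbert space $(H,\|\cdot\|)$. Let $\Pi_S$ be the orthogonal projection onto ${\rm span}\{K(\cdot,x):x\in S\}$. For $\map\in H^m$, we consider the minimum norm interpolants
\begin{equation}\label{eq:interp}
\map_k^*=\Pi_{\train_{k-1}}\map,\qquad Y_k=Y.
\end{equation}
These are the kriging surrogates. They also describe infinitely wide networks with tangent kernel $K$ and zero initial output, trained to convergence on the mean squared error \cite{JGH}. Repetitions can be ruled out under the following hypothesis.
\begin{itemize}
\item[(H4)] We have $d\ge2$ and $m=1$. The functions $G$, $K$ and all elements of $H$ are real analytic. Values and first partial derivatives at distinct points are linearly independent functionals on $H$. Finally, $G'(\map(z))\ne0$ for some $z\in\train_0$.
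\end{itemize}

\begin{lemma}\label{lem:stall}
Assume \eqref{eq:interp} and (H4). Almost surely, if all iterates lie in the interior of $Y$, then every step $k$ is regular or satisfies $\map_k^*=\map$.
\end{lemma}
\begin{proof}
Once $\map_k^*=\map$, the same holds at all later steps. It thus suffices to show that the following event is null for each $n\ge0$: the first $n$ steps are regular, $\map_{n+1}^*\ne\map$, and $y_{n+1}$ is an interior point that belongs to $\train_n$.

If $y_{n+1}\in\train_0$, then $\nabla(F_{n+1}+\tau\gamma_\zeta)$ vanishes at a point of $\train_0$. By (H2), this is a null event under every $\mu_\bx$, and hence under $\Prob$ by \eqref{eq:law}.

Otherwise $y_{n+1}=y_j$ for some $1\le j\le n$. Subtracting the two optimality conditions gives
\begin{equation}\label{eq:repeat}
\nabla[G(\map_{n+1}^*)](y_j)=\nabla[G(\map_j^*)](y_j).
\end{equation}
This is a condition on $(y_1,\dots,y_n)$ alone. By Lemma \ref{lem:law}, it suffices to show that it defines a Lebesgue null set. Since $G'\circ\map$ is analytic and not identically zero, we may assume $G'(\map(y_j))\ne0$. Fix $y_1,\dots,y_{n-1}$ and write $S=\train_{n-1}$, $s=\Pi_S\map$ and $e=\map-s$. We have $e\ne0$, as $\map_{n+1}^*\ne\map$. Let $K_S$ be the reproducing kernel of $\{h\in H:h|_S=0\}$. With $x=y_n$,
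\[
\map_{n+1}^*=s+e(x)\,\frac{K_S(\cdot,x)}{K_S(x,x)}.
\]
Hence \eqref{eq:repeat} is an analytic equation for $x$ in the connected open set $U={\rm int}(Y)\setminus S$. We only have to show that it does not hold identically.

Suppose that it does, and let $j=n$. Then it reads
\[
\tfrac12\,e(x)\,G'(\map(x))\,\nabla_x\log K_S(x,x)=\big(G'(s(x))-G'(\map(x))\big)\nabla s(x).
\]
The right side is $O(|e(x)|)$, and $e$ is nonzero on a dense set. So $\nabla_x\log K_S(x,x)$ is bounded near the point $z$ of (H4). This is impossible, since $K_S(x,x)\to0$ as $x\to z$.

If $j<n$, the identity says that $e(x)\nabla_1K_S(y_j,x)/K_S(x,x)$ equals a constant vector $c$ on $U$, where $\nabla_1$ acts on the first argument. The matrix $\Sigma=\nabla_1\nabla_2K_S(y_j,y_j)$ is positive definite by (H4). Setting $x=y_j+tu$ and letting $t\to0$, we find
\[
c=\big(\nabla e(y_j)\cdot u\big)\frac{\Sigma u}{u\cdot\Sigma u}\qquad\text{for all }u\ne0.
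\]
As $d\ge2$, we can take $u\perp\nabla e(y_j)$, so $c=0$. But neither $e$ nor $\nabla_1K_S(y_j,\cdot)$ vanishes identically, and both are analytic. This is a contradiction.
\end{proof}

\begin{theorem}\label{thm:kernel}
Assume \eqref{eq:interp} and (H4), and let $R$ be as in Theorem \ref{thm:conv}. Almost surely, if the iterates lie in the interior of $Y$, then $\nabla\gl(y_k)\to0$ as $k\to\infty$.
\end{theorem}
\begin{proof}
The surrogates interpolate and satisfy $\|\map_k^*\|\le\|\map\|$. As $K$ is smooth, $H$ embeds continuously in $C^{r+1}(Y)$, so (H3) holds. Theorem \ref{thm:conv} covers the regular steps. At any other step, $\map_k^*=\map$ by Lemma \ref{lem:stall}, and $y_k$ is an interior minimizer of $\gl$.
\end{proof}

The surrogates \eqref{eq:interp} are uniformly bounded. The iterates are thus automatically interior if $\min_{\partial Y}R-\min_YR$ is large enough.

\section{Complexity of ISMO in high dimensions}\label{sec:5}
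We now use the surrogates \eqref{eq:interp} with $K(y,y')=e^{-|y-y'|^2/2}$, and the analytic perturbation \eqref{eq:gauss}. This kernel describes wide shallow cosine networks with Gaussian inner weights and a trained outer layer \cite{RR}. It has the properties required of $K$ and $H$ in (H4). In this section, $C$ denotes absolute constants, independent of $d$ and $m$.

\subsection{Analysis for the Gaussian kernel}
Differentiating $K$ shows that, for $h\in H^m$ and unit vectors $u$,
\begin{equation}\label{eq:point}
|h(y)|\le\|h\|,\qquad|Dh(y)|\le\|h\|,\qquad|\partial_u^2h(y)|\le\sqrt3\,\|h\|.
\end{equation}
Absorbing the size of $\map$ into $G$, we assume
\begin{itemize}
\item[(H5)] $\|\map\|\le1$, and $\Lambda>0$ bounds $\nabla G$ and $\nabla^2G$ on the unit ball of $\R^m$, as well as $\nabla^2R_0$ on $Y$.
\end{itemize}

We use two standard facts \cite{Ver}. The expected supremum of a centered Gaussian process is at most $C\int_0^\infty\sqrt{\log\mathcal N(\eta)}\,d\eta$, where $\mathcal N$ is the covering number in the canonical metric (Dudley's inequality). If the variances are at most one, the supremum exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.

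For $j\le2$, the process $(y,u)\mapsto\partial_u^j\gamma_\zeta(y)$, with $|u|=1$, has variance at most $C$ and canonical metric at most $C(|y-y'|+|u-u'|)$. Let $\|\gamma_\zeta\|_{C^2}$ be the largest supremum of the absolute values of these three processes. It follows that, for an absolute constant $C_0\ge1$ and all $\delta\in(0,1)$,
\begin{equation}\label{eq:omega}
\Prob\big(\|\gamma_\zeta\|_{C^2}>C_0\sqrt\omega\big)\le\delta/3,\qquad\omega=d\log(2d\varrho)+\log(2/\delta).
\end{equation}

To apply Lemma \ref{lem:key} to the squared errors, we need $\beta$ to grow sublinearly in the number of samples. This will follow from the next estimate, which requires no separation of the points.

\begin{lemma}\label{lem:entropy}
Let $\|\map\|\le1$ and $0<\eta\le1$. The set
\[
\mathcal E_N=\{\map-\Pi_S\map:\ S\subset Y,\ \#S\le N\}\subset H^m
\]
can be covered by $\exp\big(CNd\log(2Nd\varrho/\eta)\big)$ balls of radius $\eta$.
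\end{lemma}
\begin{proof}
It suffices to find a cover of radius $2\eta$ for $\eta\le1/2$, and to treat sets $S=\{x_1,\dots,x_n\}$ of a fixed cardinality $1\le n\le N$.

\emph{Truncation.} Multiplication by $e^{|y|^2/2}$ identifies $H$ with the space that has the orthonormal basis $y^\alpha/\sqrt{\alpha!}$. The range of $\Pi_S$ becomes $V_S={\rm span}\{e^{x_k\cdot y}\}$. In this space, multiplication by $y^{(i)}$ is adjoint to $\partial_i$, and $\|y^{(i)}f\|^2=\|\partial_if\|^2+\|f\|^2$. If $f$ has coefficients $f_\alpha$, then
\[
Q(f):=\sum_i\|\partial_if\|^2=\sum_\alpha|\alpha|f_\alpha^2.
\]
Let $v_1,\dots,v_n$ be the Gram--Schmidt orthonormalization of the $e^{x_k\cdot y}$, and set $c_{jk}=\sum_i\ip{\partial_iv_k}{v_j}^2$. Since $\partial_iv_k-x_k^{(i)}v_k\in{\rm span}\{v_1,\dots,v_{k-1}\}$, we have $c_{kk}=|x_k|^2$ and $Q(v_k)=\sum_{j\le k}c_{jk}$. Bessel's inequality for the functions $y^{(i)}v_j$ gives $\sum_{l\ge j}c_{jl}\le Q(v_j)+d$, that is,
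\[
\sum_{l>j}c_{jl}-\sum_{l<j}c_{lj}\le d.
\]
Summing over $j<k$, the terms with both indices below $k$ cancel. This leaves $\sum_{j<k\le l}c_{jl}\le d(k-1)$. Hence
\[
Q(v_k)\le|x_k|^2+d(k-1)\le d(\varrho^2+N).
\]
Let $P_q$ project onto the polynomials of degree at most $q=\lceil Nd(\varrho^2+N)/\eta^2\rceil$. Every unit vector $v\in V_S$ satisfies
\[
\|v-P_qv\|^2\le\sum_k\|v_k-P_qv_k\|^2\le\frac1q\sum_kQ(v_k)\le\eta^2.
\]
So $P_qV_S$ has dimension $n$, and the sine of its largest principal angle with $V_S$ is at most $\eta$. The projection $\Pi_S'$ onto $P_qV_S$ thus satisfies $\|\Pi_S-\Pi_S'\|\le\eta$.

\emph{Counting.} By Cramer's rule, $\Pi_S'\map=p(\bx)/p_0(\bx)$. Here $p_0>0$ is the Gram determinant of the $P_qe^{x_k\cdot y}$, and $p,p_0$ are polynomials of degree at most $2nq$ in the $nd$ coordinates of $\bx$. Suppose that $M\ge2$ such vectors are $\eta$-separated. By the Johnson--Lindenstrauss lemma \cite{Ver}, a linear map $T$ into $\R^s$, with $s\le C\log M$, preserves their norms and distances up to a factor two. Their images lie in $[-2,2]^s$, in distinct cells of a grid of mesh size $\eta/(4\sqrt s)$.

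The cell that contains $Tp/p_0$ is determined by the signs of $L\le Cs^{3/2}/\eta$ polynomials of the form $(Tp)_i-cp_0$. Any $L$ polynomials of degree at most $D$ in $v$ variables have at most $(50DL)^v$ sign patterns \cite[Theorem 6.2.1]{Mat}. Therefore
\[
\log M\le Nd\,\log\big(CNq(\log M)^{3/2}/\eta\big),
\]
which implies $\log M\le CNd\log(2Nd\varrho/\eta)$. A maximal $\eta$-separated set yields the required cover of radius $2\eta$.
\end{proof}

\begin{theorem}\label{thm:poly}
Assume (H5). Let $\delta\in(0,1)$, $0<\eps\le\Lambda$ and $0<\tau\le\Lambda/(C_0\sqrt\omega)$. Let $n\ge1$ and $N=n+\#\train_0$. With probability at least $1-\delta$, we have $\|\gamma_\zeta\|_{C^2}\le C_0\sqrt\omega$ and
\begin{equation}\label{eq:poly}
\#\{k\in I:\ k\le n,\ |\nabla\gl(y_k)|>\eps\}\le\frac{C\Lambda^5}{\tau\eps^4}\Big(\sqrt{Nd\log(2Nd\varrho)}+\log\frac2\delta\Big).
\end{equation}
\end{theorem}
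\begin{proof}
The functions \eqref{eq:gauss} form an orthonormal basis of the reproducing kernel Hilbert space of $K^2$. The norm of a product $fg$ in that space is at most $\|f\|\|g\|$ \cite{Aron}. Thus, for $h,h'$ in the unit ball of $H^m$, we can write $|h|^2=\gamma_{a(h)}$ with
\[
|a(h)|\le1,\qquad|a(h)-a(h')|\le\|h+h'\|\|h-h'\|\le2\|h-h'\|.
\]
Let $\mathcal A=a(\mathcal E_N)$ and $Z_M=\sup_{a\in\mathcal A}\sum_{j\le M}\zeta_ja_j$. Lemma \ref{lem:entropy}, Dudley's inequality and Gaussian concentration give $\Prob(Z_M>\beta-\frac12)\le\delta/3$ for all $M$, where
\[
\beta=C\sqrt{Nd\log(2Nd\varrho)}+\sqrt{2\log(3/\delta)}.
\]
By Fatou's lemma, the same bound holds for $Z=\liminf_MZ_M$. Moreover, $\ip\zeta a\le Z$ for all $a\in\mathcal A$. By \eqref{eq:omega}, the event
\[
E=\{Z\le\beta-\tfrac12,\ \|\gamma_\zeta\|_{C^2}\le C_0\sqrt\omega\}
\]
has probability at least $1-2\delta/3$. On $E$, the Hessians of all surrogate costs are at most $(3+\sqrt3)\Lambda$, by (H5) and \eqref{eq:point}. So \eqref{eq:E} holds with $\Lambda'=5\Lambda$.

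Apply Lemma \ref{lem:key} at each horizon $1,\dots,n$, with $\delta/(3n)$ in place of $\delta$. The error $e_l\in\mathcal E_N$ vanishes at $y_1,\dots,y_{l-1}$, and at these points $\tr\nabla^2|e_l|^2=2|De_l|^2\le2$. Since $\tau\le\Lambda$ and $\log(1+t)\ge t/2$ on $[0,1]$, we find that with probability at least $1-\delta$, the event $E$ holds and
\begin{equation}\label{eq:Gamma}
\sum_{k\in I,\ k<l}|De_l(y_k)|^2\le\Gamma:=\frac{5\Lambda}\tau\Big(\beta+\log\frac{3n}\delta\Big)\qquad\text{for all }l\le n.
\end{equation}

It remains to pass from $e_l$ to $e_k$. The projections in \eqref{eq:interp} are nested, so $\|e_k-e_l\|^2=\|e_k\|^2-\|e_l\|^2$ for $k\le l$. Set $\eta=\eps/(3\Lambda)$ and group the steps $k\le n$ by the value of $\lfloor\|e_k\|^2/\eta^2\rfloor$. There are at most $1+\eta^{-2}$ groups. Let $l$ be the last step of a group, and let $k<l$ be a regular step in it. Then $\|e_k-e_l\|\le\eta$ and $e_l(y_k)=0$. By \eqref{eq:grad} and \eqref{eq:point},
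\[
|\nabla\gl(y_k)|\le\Lambda\big(|De_k(y_k)|+|e_k(y_k)|\big)\le\Lambda\big(|De_l(y_k)|+2\eta\big).
\]
Hence $|\nabla\gl(y_k)|>\eps$ forces $|De_l(y_k)|>\eta$. By \eqref{eq:Gamma}, each group contributes at most $1+\Gamma\eta^{-2}$ to the left side of \eqref{eq:poly}. Summing over the groups proves the claim.
\end{proof}

The perturbation can also be supplied by the user. This gives a guarantee for a \emph{prescribed} cost $\gl_0=G(\map)+R_0$.

\begin{corollary}\label{cor:poly}
Assume (H4), (H5), $\#\train_0=1$ and $\min_{\partial Y}R_0>\min_YR_0+4\Lambda$. Let $0<\eps\le\Lambda$, $\delta=1/10$ and $\tau=\eps/(C_0\sqrt\omega)$, and let
\[
n\ge C\,d^2\,(\Lambda/\eps)^{10}\log^2(2d\varrho\Lambda/\eps).
\]
With probability at least $9/10$, at least $9n/10$ of the first $n$ iterates satisfy $|\nabla\gl_0(y_k)|\le2\eps$.
\end{corollary}
\begin{proof}
On the event of Theorem \ref{thm:poly}, we have $\|\tau\gamma_\zeta\|_{C^2}\le\eps$. The oscillation of $G(\map_k^*)+\tau\gamma_\zeta$ is then at most $4\Lambda$, so all iterates are interior. By Lemma \ref{lem:stall}, each step is regular or has $\nabla\gl(y_k)=0$. For the stated $n$, the right side of \eqref{eq:poly} is at most $n/10$. Finally, $|\nabla\gl-\nabla\gl_0|\le\eps$.
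\end{proof}

\subsection{Comparison between DNNopt and ISMO}
The baseline algorithm in \cite{LMRC}, called DNNopt, trains one surrogate on a set chosen a priori. The next result shows that no method of this type has polynomial worst-case complexity in the present setting.

\begin{proposition}\label{prop:lower}
Let $d$ be sufficiently large, and set $\Lambda=10d^{3/2}$, $\varrho=3\sqrt\Lambda$, $G(z)=\Lambda z$ and $R_0=|y|^2/2$. For every $S\subset Y$ with $\#S\le e^{d/10}$, there are two observables in the unit ball of $H$ that agree on $S$, and for which the sets $\{|\nabla\gl_0|\le1/2\}$ are disjoint.
\end{proposition}
\begin{proof}
Let $\lambda=\sqrt d$. For a unit vector $\theta$, write $y=t\theta+y^\perp$ with $y^\perp\perp\theta$. For $T\in\{\lambda,2\lambda\}$, define
\[
u_T(y)=-\int_{-\lambda}^T(s+\lambda)^2K(y,s\theta)\,ds=:-e^{-|y^\perp|^2/2}\psi_T(t).
\]
Then $\psi_T\ge0$ and $\|u_T\|\le9\lambda^3$. We claim that
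\begin{equation}\label{eq:loc}
|\nabla(R_0+u_T)(y)|\le1\quad\Longrightarrow\quad|t-T|<\lambda/4.
\end{equation}
The component of this gradient orthogonal to $\theta$ is $(1+\sigma\psi_T(t))y^\perp$, with $\sigma=e^{-|y^\perp|^2/2}$. The assumption therefore gives $|y^\perp|\le1$ and $\sigma\in[e^{-1/2},1]$. The component along $\theta$ is $t-\sigma\psi_T'(t)$, where
\[
\psi_T'(t)=\int_{-\lambda}^T2(s+\lambda)e^{-(t-s)^2/2}ds-(T+\lambda)^2e^{-(t-T)^2/2}.
\]
The following estimates hold uniformly as $d\to\infty$. For $t\ge T+\lambda/4$, we have $\psi_T'=o(1)$. For $t\le-\lambda/4$, we have $\psi_T'\ge-o(1)$. For $-\lambda/4\le t\le T-\lambda/4$, we have $\psi_T'=2\sqrt{2\pi}(t+\lambda)+o(1)$, and hence $\sigma\psi_T'\ge3(t+\lambda)-o(1)$. In all three cases $|t-\sigma\psi_T'|\ge\lambda/4-o(1)$, which proves \eqref{eq:loc}.

Now let $\theta,\theta'$ be independent and uniform on the sphere. For $s\ge\lambda$, set $B_s=\E\,[K(\cdot,s\theta)\otimes K(\cdot,s\theta)]$. Since $\Prob(\theta\cdot\theta'\ge1/2)\le e^{-d/8}$, its Hilbert--Schmidt norm satisfies
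\[
\|B_s\|_{\rm HS}^2=\E\,e^{-s^2|\theta-\theta'|^2}\le2e^{-d/8}.
\]
Moreover, $\E\|\Pi_SK(\cdot,s\theta)\|^2=\tr(\Pi_SB_s)\le\sqrt{\#S}\,\|B_s\|_{\rm HS}$. Thus $w=\Pi_S(u_{2\lambda}-u_\lambda)$ satisfies
\[
\E\|w\|\le9\lambda^3\big(2e^{-d/8}\,\#S\big)^{1/4}=o(1).
\]
Choose $\theta$ with $\|w\|\le1/2$. The observables $u_\lambda/\Lambda$ and $(u_{2\lambda}-w)/\Lambda$ lie in the unit ball and agree on $S$. As $|\nabla w|\le1/2$, the two sets in question are disjoint by \eqref{eq:loc}.
\end{proof}

Corollary \ref{cor:poly} applies to every observable in this unit ball, with $\eps=1/4$. Hence ISMO finds a point with $|\nabla\gl_0|\le1/2$ after polynomially many PDE solves, while any fixed training set that suffices for all these observables has more than $e^{d/10}$ points.

\section{Discussion}
Sampling at the minimizer of a surrogate makes no attempt to learn derivatives, and there are strongly convex problems on which it never does. We have shown that such problems are negligible, provided that the loop keeps producing new interior points. This holds for any smooth, well-trained surrogate. In particular, the agreement of gradients that is enforced through the loss function in \cite{LMRC}, and through safeguards in trust-region methods, emerges from function values alone. For the Gaussian kernel, it emerges within polynomially many steps, so the feedback between training and optimization yields an exponential gain over a priori sampling.

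The results have the following limitations, each of which suggests further work.
\begin{itemize}
\item We prove stationarity. We do not prove global optimality, or the exponential rate obtained in \cite{LMRC} under stronger hypotheses. For analytic kernels, global optimality would follow if the iterates almost surely lay in no proper analytic variety. Theorem \ref{thm:geom} only shows that they must accumulate where the defining function has a vanishing gradient.
\item The known penalty $R$ is perturbed. We do not know whether it suffices to perturb the observable or the initial training set.
\item The exponents in Corollary \ref{cor:poly} are unlikely to be sharp. Methods that spend evaluations on estimating gradients need only $O(d\eps^{-2})$ of them \cite{WKGG,RVF}.
\item The PDE solves and the minimization over each search box are assumed to be exact, and only the former are counted as cost. An analysis in finite precision remains to be carried out.
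\end{itemize}

\end{document}
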